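\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=1.1in]{geometry}
\usepackage[colorlinks=true]{hyperref}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}{Assumption}[section]

\newcommand{\head}[1]{\smallbreak\noindent\textbf{#1}\ \ }
\newcommand{\Prob}{\mathsf{P}}
\newcommand{\Expect}{\mathsf{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\cB}{\mathcal{B}}

\title{The Price of an Unknown Temperature\\
in PAC Global Optimization via Restarted Langevin}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

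\begin{abstract}
Restarted Langevin exploration followed by gradient descent can be an
efficient global optimizer if its temperature is well chosen. This paper asks:
\textit{How much work is needed when a good temperature exists but is not known?}

Consider the smooth objectives on $\R^d$ for which $N$ independent
Euler--Langevin runs of $T$ steps reach the optimal region with probability
$1-\delta$, at some temperature that is known to within a factor of two.
Put $W=NT$ and $L=\log(1/\delta)$. Assume that the stepsize is a fixed fraction
of the stability limit, $\delta\le0.05$, $d\gtrsim\log W$, and
$T\gtrsim L/N+\log(dW)$. We prove that the worst-case number of gradient queries
needed to reach the optimal region with the same confidence is
\[
   \Theta\Bigl(W\sqrt{dW/(N+L)}\Bigr).
\]
A fixed menu of temperatures attains this bound, and no randomized algorithm of
any kind does better. If the temperature is known, the answer is $\Theta(W)$, so
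independent restart is an optimal way to gain confidence. If it is only known
that some cooling schedule in the same temperature window works, the answer is
$W\exp\{\Theta((dT)^{1/3})\}$, provided that also
$L/N+\log W\le(dT)^{1/3}\le\min(d,T)$.

The lower bounds come from objectives with bounded Hessian and no energy barrier,
on which the Langevin chain measures its own temperature to the statistically
optimal order of accuracy.
\end{abstract}

\section{Introduction}

Let $\Gamma\colon\R^d\to\R$ be a non-convex objective with minimum value
$\Gamma^\star$. An algorithm with output $\widehat X$ is
$(\varepsilon,\delta)$-PAC if
\begin{equation}
   \Prob\{\Gamma(\widehat X)-\Gamma^\star>\varepsilon\}\le\delta .
   \label{e:PAC}
\end{equation}
Kontoyiannis and Meyn \cite{KM} meet this requirement with the
\emph{best-state} method: run $N$ independent Langevin trajectories, keep the
lowest point seen, and descend from it. With a temperature matched to the
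landscape, they estimate the work as $L^{1+o(1)}+O(\log(1/\varepsilon))$, where
$L=\log(1/\delta)$.

Finding that temperature is the main practical difficulty. In their experiments
the work depends sharply on it, and the value suggested by low-temperature theory
can be off by a factor of ten. They propose to give different trajectories
different temperatures from a \emph{menu} \cite[Section~2.2]{KM}, and they leave
optimization over temperature for future research.

How long must the menu be? Could an adaptive search for the temperature, or a
different algorithm altogether, do better? Could anything improve on independent
restart once the temperature is known? We answer these questions up to constant
factors, in the worst case over the objectives on which the tuned method
succeeds.

\subsection{Assumptions}

Work is counted in gradient evaluations, so we use the Euler scheme, as in the
experiments of \cite{KM}. Suppose that the stepsize is $\tau$ and that the
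temperatures of interest lie in a known window
$[\varrho_{\min},2\varrho_{\min}]$. On dividing the state by
$\sqrt{\tau\varrho_{\min}}$ and the objective by $\varrho_{\min}$, the recursion
becomes
\begin{equation}
   X_{t+1}=X_t-\nabla\Gamma(X_t)+\xi_t,\qquad
   \xi_t=\sqrt{2\varrho_t}\,Z_t,\qquad X_0=0,
   \label{e:chain}
\end{equation}
with $\{Z_t\}$ i.i.d.\ standard Gaussian vectors. The vector
$\varrho=(\varrho_0,\dots,\varrho_{T-1})\in[1,2]^T$ is the \emph{schedule}.
Throughout we fix $\ell\in(0,1]$. In the original units, $\ell$ is the stepsize
times the Lipschitz constant of the gradient.

\begin{assumption}[The objective]\label{a:obj}
$\Gamma$ is $C^2$, and the following hold.

\head{(i)} $\|\nabla^2\Gamma\|\le\ell$ everywhere, and both
$\Gamma(x)/\log(1+\|x\|)$ and $\|\nabla\Gamma(x)\|$ tend to infinity with $\|x\|$.

\head{(ii)} For a specified attraction margin $\eta>0$ and rate $\mu>0$,
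\[
   \|\nabla\Gamma(x)\|^2\ge\mu[\Gamma(x)-\Gamma^\star]
   \quad\text{on}\quad
   \cS_\eta=\{x:\Gamma(x)\le\Gamma^\star+\eta\}.
\]
\end{assumption}

This is the sublevel-set form of Assumption~1.1 of \cite{KM}. The other landscape
constant used there is the dominant energy barrier,
\[
   E^\bullet=\sup_{x,y}\{H(x,y)-\Gamma(x)-\Gamma(y)+\Gamma^\star\},
\]
where $H(x,y)$ is the infimum, over paths from $x$ to $y$, of the maximum of
$\Gamma$ along the path.

\head{Objectives on which the tuned method succeeds}
Fix $d,N,T,\delta$, and write
\[
   W=NT,\qquad h=L/N .
\]
For a set $\cR$ of schedules, let $\cF(\cR)$ be the class of objectives that
satisfy Assumption~\ref{a:obj} and for which some $\varrho\in\cR$ gives
\begin{equation}
   \Prob\{X_t\notin\cS_\eta\text{ for all }t\le T\}\le\delta^{1/N}=e^{-h}.
   \label{e:promise}
\end{equation}
Condition \eqref{e:promise} says exactly that the best state of $N$ runs with
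this schedule lies in $\cS_\eta$ with probability at least $1-\delta$. We write
$\cR_{\rm const}$ for the set of constant schedules and $\cR_{\rm cool}$ for the
set of non-increasing schedules.

\subsection{Complexity}

A \emph{query} returns $\Gamma$ and $\nabla\Gamma$ at any chosen point of $\R^d$.
Let $Q(\cR)$ be the least query budget with which some adaptive randomized
algorithm outputs a point of $\cS_\eta$ with probability at least $1-\delta$, for
every objective in $\cF(\cR)$. The algorithm knows $d,N,T,\delta$ and $\cR$. It is
also told $\Gamma^\star,\eta,\mu$ and $E^\bullet$, although our upper bounds do not
use these four numbers.

Inside $\cS_\eta$, a gradient step multiplies the excess cost by at most
$1-\mu/2$. Hence, for $\varepsilon\le\eta$, the requirement \eqref{e:PAC} needs at
least $Q(\cR)$ queries in the worst case, and it can be met with
$Q(\cR)+\lceil(2/\mu)\log(\eta/\varepsilon)\rceil$.

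Below, $c$ and $C$ denote positive constants that depend only on $\ell$ and may
change from line to line. We write $f\asymp g$ for $cg\le f\le Cg$.

\begin{theorem}\label{t:main}
There is a constant $C_\star$, depending only on $\ell$, such that the following
hold whenever
\begin{equation}
   \delta\le0.05,\qquad d\ge C_\star\log(2W),\qquad
   T\ge C_\star\bigl(L/N+\log(dW)\bigr).
   \label{e:regime}
\end{equation}

\head{(i) Known temperature.} $Q(\{\varrho\})\asymp W$ for every
$\varrho\in\cR_{\rm const}$.

\head{(ii) Unknown temperature.}
\[
   Q(\cR_{\rm const})\asymp W\sqrt{\frac{dW}{N+L}} .
\]

\head{(iii) Unknown cooling schedule.} Put $\kappa=(dT)^{1/3}$. If in addition
$L/N+\log W\le\kappa\le\min(d,T)$, then
\[
   We^{c\kappa}\le Q(\cR_{\rm cool})\le We^{C\kappa}.
\]

Each upper bound is attained by the best-state method with a menu fixed in
advance. Each lower bound holds on a finite family of $C^\infty$ objectives with
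$E^\bullet=0$ and with common values of $\Gamma^\star$, $\eta\ge1$ and $\mu\ge c$.
Each of these objectives has a unique minimizer $X^\star$, and both $\|X^\star\|$
and $\Gamma(0)-\Gamma^\star$ are at most $(dWe^{L/N})^{C}$.
\end{theorem}

Two special cases give the following orders of magnitude under \eqref{e:regime}.
\[
\begin{array}{l|c|c}
\text{Tuned method} & \text{Temperature known} & \text{Temperature unknown}\\[.5ex]
\hline
\rule{0pt}{2.8ex}
\text{One run, }\delta=0.05 & W & \sqrt d\;W^{3/2}\\[.5ex]
N=L\text{ runs, each failing with probability }1/e & LT & \sqrt d\;L\,T^{3/2}
\end{array}
\]
The design in \cite{KM} takes the run length exponential in $L/N$, so the
condition on $T$ in \eqref{e:regime} is mild. The condition on $d$ says that the
work is at most exponential in the dimension.

\subsection{Contributions}

All statements in this subsection refer to the worst case, in the range
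\eqref{e:regime}.

\head{The optimal menu.}
A menu of order $\sqrt{dW/(N+L)}$ temperatures removes the need for tuning, and no
other method does so more cheaply. The lower bound applies to bisection on the
temperature, to state-dependent temperatures \cite{GXZ}, to exchange schemes
\cite{DT}, and to methods unrelated to Langevin dynamics, as long as they learn
about $\Gamma$ through queries. It also applies to every design rule based on
$E^\bullet$ and $\eta$, since these take the same values on all the hard
objectives.

\head{Optimality of independent restart.}
For fixed $h$ and $T$ the class $\cF(\cR)$ does not depend on $\delta$, and
$W=LT/h$. So part (i) shows that no algorithm has sublinear dependence on $L$
while \eqref{e:regime} holds. In this sense the exponent in the $L^{1+o(1)}$
estimate of \cite{KM} cannot be lowered.

\head{A cost of gradual cooling.}
The methods of \cite{KM} cool degenerately, holding one temperature and then
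dropping it to zero. By part (ii), the best such schedule can be matched at a
polynomial price. By part (iii), under its additional condition, matching the
best gradual schedule has a stretched-exponential price.

\subsection{Related work}

The closest earlier work is that of Blum, Dan and Seddighin \cite{BDS}, on
$T$-step Metropolis annealing on arbitrary search graphs. They construct a graph
on which the temperature must be correct to relative accuracy about $T^{-1/2}$.
They also show that a grid of about this accuracy preserves the success
probability up to a small additive error. They deduce that the number of training
instances needed to learn a cooling schedule lies between
$\widetilde\Omega(T^{1/3})$ and $\widetilde O(T^{1/2})$. The idea of an instance
that measures the temperature, and the exponents $1/2$ and $1/3$ in the run
length, thus appear already in \cite{BDS}.

Their lower bounds concern the choice of a schedule for the Metropolis algorithm.
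Ours concern the work of every algorithm. Moreover, the measurement must here be
performed by a gradient field with bounded Hessian, and it must use the noise in
a constant fraction of all coordinates at a constant fraction of all steps. This
is the source of the factor $\sqrt d$. Parts (i) and (ii) are also sharp in $N$ and
$\delta$, with no logarithmic loss.

For an unknown restart time, rather than an unknown temperature, the price is
only logarithmic \cite{LSZ}. The price of unknown parameters in stochastic
gradient methods is studied in \cite{AK,CH,KJ}. There the benchmark is a
worst-case convergence bound for convex minimization or for stationarity. Here it
is the actual performance of the tuned method on the given objective.

Several of our tools are borrowed. The logarithm of the menu size is essentially
the familiar cost $\frac12\log(\text{sample size})$ of one unknown parameter in
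universal coding \cite{Ris}. Hidden paths are a standard source of query lower
bounds \cite{Ald,Vav,BM}, as are a clock coordinate \cite{Zha} and random
directions that can only be discovered in order \cite{CDHS}. Our thermometer is
modeled on the two-pulse measurement of diffusion in magnetic resonance
\cite{ST} and on stochastic Stokes drift \cite{JL}.

\section{Menus of Temperatures and Schedules}\label{s:upper}

This section proves the upper bounds in Theorem~\ref{t:main}. For part (i), the
tuned method itself uses $W+1$ queries.

Write $\beta_t=1/\varrho_t$, and let $\Prob_\beta$ be the law of
$(\xi_0,\dots,\xi_{T-1})$. The event $A$ that \eqref{e:chain} visits $\cS_\eta$ by
time $T$ is a subset of $\R^{dT}$ that does not depend on the schedule. Since
$L\ge1$, we have
\begin{equation}
   h\ge\frac1N,\qquad 1-e^{-h}\ge\frac{\min(h,1)}2\ge\frac1{2N}.
   \label{e:hlow}
\end{equation}

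\begin{lemma}\label{t:interp}
Let $A'\subset\R^{dT}$ be a Borel set.

\head{(i)} If $\beta^0,\beta^1\in[\frac14,\infty)^T$ and
$\beta=(1-\lambda)\beta^0+\lambda\beta^1$ with $0<\lambda<1$, then
\[
   \Prob_\beta(A')\le e^{d\|\beta^1-\beta^0\|^2}\,
   \Prob_{\beta^0}(A')^{1-\lambda}\,\Prob_{\beta^1}(A')^{\lambda}.
\]

\head{(ii)} If $\beta,\beta'\in[\frac12,1]^T$, then
$\Prob_{\beta'}(A')\le e^{\frac94d\|\beta'-\beta\|^2}\,\Prob_\beta(A')^{1/3}$.
\end{lemma}

\head{Proof:}
The density of $\Prob_\beta$ is
$p_\beta=\prod_t(\beta_t/4\pi)^{d/2}e^{-\beta_t\|\xi_t\|^2/4}$. Therefore
\[
   \log\frac{p_\beta}{p_{\beta^0}^{1-\lambda}p_{\beta^1}^{\lambda}}
   =\frac d2\sum_t\bigl[\log\beta_t-(1-\lambda)\log\beta^0_t
        -\lambda\log\beta^1_t\bigr]
   \le d\|\beta^1-\beta^0\|^2,
\]
because $|\log''|\le16$ on $[\frac14,\infty)$. H\"older's inequality gives (i).
For (ii), write $\beta'=\frac13\beta+\frac23\beta''$, where
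$\beta''=(3\beta'-\beta)/2$ has entries at least $\frac14$, and apply (i).
\qed

\begin{proposition}[A menu of temperatures]\label{t:menu}
For all $d,N,T$ and $\delta\le0.05$,
\[
   Q(\cR_{\rm const})\le1+6W\Bigl(2+3\sqrt{dW/(N+L)}\Bigr).
\]
\end{proposition}

\head{Proof:}
Take a grid of inverse temperatures in $[\frac12,1]$, containing both endpoints,
with spacing at most $\frac14\sqrt{\max(h,1)/(dT)}$. At most
$2+3\sqrt{dW/(N+L)}$ points are needed. Run $6N$ chains of length $T$ at each
point, and output the best state. It is enough to find a grid point $\beta'$ with
$\Prob_{\beta'}(A^c)\le e^{-h/6}$.

Let $\beta$ satisfy \eqref{e:promise}; we may assume it is not a grid point. If
$h\ge1$, take $\beta'$ adjacent to $\beta$. Lemma~\ref{t:interp}(ii) gives
$\Prob_{\beta'}(A^c)\le e^{9h/64-h/3}\le e^{-h/6}$. If $h<1$, then
$\Prob_\beta(A)\ge h/2$. By Lemma~\ref{t:interp}(i), one of the two adjacent grid
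points has $\Prob_{\beta'}(A)\ge e^{-1/16}h/2\ge h/6$.
\qed

\begin{proposition}[A menu of cooling schedules]\label{t:coolmenu}
If $\delta\le0.05$ and $h+\log W\le\kappa=(dT)^{1/3}$, then
$Q(\cR_{\rm cool})\le e^{C\kappa}$.
\end{proposition}

\head{Proof:}
For any probability measure on $\R$, the monotone functions with values in
$[0,1]$ can be covered by $e^{C/u}$ brackets of $L_2$ size $u$, with $C$ absolute
\cite[Theorem~2.7.5]{vdVW}. Apply this with $u=1/\kappa$ and the uniform measure
on $\{0,\dots,T-1\}$. We obtain a menu of at most $e^{C\kappa}$ cooling schedules
such that each cooling schedule $\beta$ has a representative $\beta'$ with
$d\|\beta-\beta'\|^2\le dT/\kappa^2=\kappa$.

If $\beta$ satisfies \eqref{e:promise}, then \eqref{e:hlow} and
Lemma~\ref{t:interp}(ii), with the two schedules interchanged, give
$\Prob_{\beta'}(A)\ge(2N)^{-3}e^{-7\kappa}$. So
$\lceil8LN^3e^{7\kappa}\rceil$ runs of each schedule in the menu suffice. Finally,
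$N,T\le e^\kappa$ and $L=hN\le\kappa e^\kappa$.
\qed

\section{Lower Bounds}\label{s:lower}

\subsection{General theory}

All three lower bounds follow from one statement: $M$ statistically
distinguishable schedules force $M$ times the work.

Given integers $k,B\ge1$, a vector $\theta\in[1,2]^k$ defines the \emph{block
schedule} equal to $\theta_r$ for $3(r-1)B\le t<3rB$, $1\le r\le k$, and equal to
$\theta_k$ for $t\ge3kB$.

\begin{proposition}\label{t:general}
There is a constant $C_1\ge1$, depending only on $\ell$, with the following
property. Let $\delta\le0.05$, and let $\cR$ contain the block schedules of
$\theta^1,\dots,\theta^M\in[1,2]^k$. Suppose that
\begin{gather}
   12kB\le T,\qquad 4k\le d,\qquad d\ge C_1\log(2MW),\qquad
   T\ge C_1(h+\log(dW)),\label{e:size}\\
   dB\,\|\theta^j-\theta^{j'}\|^2\ge C_1(k+h)\qquad\text{for }j\ne j'.
   \label{e:sep}
\end{gather}
Then $Q(\cR)\ge cMW$. The bound holds on a family with the properties listed at
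the end of Theorem~\ref{t:main}.
\end{proposition}

\head{Proof of the lower bounds in Theorem~\ref{t:main}:}
For (i), take $k=M=1$ and $B=\lfloor T/12\rfloor$.

For (ii), keep $k$ and $B$, and place $M=\lfloor1/u\rfloor+1$ temperatures in
$[1,2]$ at spacing $u=\sqrt{C_1(1+h)/(dB)}$. Then \eqref{e:sep} holds. Since
$M\le1+\sqrt{dT}$, condition \eqref{e:size} follows from \eqref{e:regime} when
$C_\star$ is large. Also $M\ge c\sqrt{dT/(1+h)}=c\sqrt{dW/(N+L)}$.

For (iii), put $k=\lfloor c_1\kappa\rfloor$ with $c_1=1/(24C_1)$, and put
$B=\lfloor T/(12k)\rfloor\ge T/(24k)$. When $C_\star$ is large, so is $\kappa$,
and $k\ge8$. By the Varshamov--Gilbert bound \cite[Lemma~2.9]{Tsy}, there are
$M=\lceil2^{k/8}\rceil$ words $\varsigma\in\{0,1\}^k$ at pairwise Hamming distance
at least $k/8$. Each word gives a non-increasing vector
$\theta_r=2-(r-\varsigma_r)/k$ in $[1,2]^k$. For two different words,
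\[
   dB\,\|\theta-\theta'\|^2\ge\frac{dT}{192k^2}
   \ge\frac{\kappa}{192c_1^2}\ge2C_1\kappa\ge C_1(k+h).
\]
Since $\kappa\le d$, we have $C_1k\le d/24$, and \eqref{e:size} again follows
from \eqref{e:regime}. Hence $Q(\cR_{\rm cool})\ge cW2^{k/8}$, which gives the
claim because $\kappa$ is large.
\qed

\smallskip
The rest of the section proves Proposition~\ref{t:general}.

\subsection{Building blocks}

Let $n$ be the largest power of two not exceeding $d/2$, and let $m=d-n-2$. For
$d\ge8$ both are at least $d/4$. Write a point of $\R^d$ as
\[
   X=(s,x),\qquad x=(w,z,v)\in\R\times\R^n\times\R^m .
\]
The four components have the following roles.
\begin{itemize}
\item The \emph{clock} $s$ runs down a steep slope. It lets a single objective
act as a sequence of potentials for $x$.
\item The \emph{thermometer} $z$ moves to a location that identifies the schedule.
\item The \emph{label} $w$ falls into one of $K$ equally likely cells.
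\item The \emph{passenger} $v$ is carried by a moving well along a hidden path,
which is selected by the thermometer reading and the cell.
\end{itemize}
Only some of the paths lead to the minimizer, and all of these belong to one
secret schedule. An algorithm needs order $T$ queries to find out where a path
leads.

\head{Choice of parameters}
Let $a\in(0,\frac14]$. It will be fixed in Lemma~\ref{t:land} as an absolute
multiple of $\ell$. Until then, constants may depend on $a$ unless they are called
absolute. The constant $C_1$ is chosen last. Put
\[
   q=e^{-h},\qquad \nu=2\sqrt d+2\sqrt{2(h+\log(8W))},\qquad
   R=10\nu/a,\qquad K=\lceil2N/q^2\rceil .
\]
Let $b$ be the least integer for which $G=(1+a)^b$ is at least $8NKTR/q$, and put
\begin{gather*}
   D=TRG,\qquad \Lambda=\lceil320/a\rceil,\qquad
   J=\lfloor T/(4\Lambda)\rfloor-1,\\
   t_1=3(kB+b),\qquad t_2=t_1+(J+1)\Lambda .
\end{gather*}
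We have $b+\log(TG)\le C(h+\log(dW))$. So for large $C_1$, condition
\eqref{e:size} gives
\begin{equation}
   t_2\le\tfrac34T,\qquad J\ge cT,\qquad (1-a)^{T/4-3}\le\frac{a}{5TG}.
   \label{e:times}
\end{equation}

\head{The thermometer}
The columns of a Sylvester--Hadamard matrix provide orthonormal vectors
$e_1,\dots,e_k\in\{\pm n^{-1/2}\}^n$. The \emph{reading} is
$y(z)=(\langle e_r,z\rangle)_{r\le k}$.

Divide the first $t_1$ steps into cycles of three, numbered
$0\le i<i_*=kB+b$. Cycle $i$ belongs to block $r\le k$ if $(r-1)B\le i<rB$. For
such a cycle, and phases $\omega_{ip}$ to be chosen, define
\[
   \varphi_{3i}(z)=-a\sum_{p=1}^n\cos(z_p+\omega_{ip}),\qquad
   \varphi_{3i+1}(z)=-a\sum_{p=1}^n\sqrt n\,e_{r,p}\sin(z_p+\omega_{ip}).
\]
For $i\ge kB$ set $\varphi_{3i}=\varphi_{3i+1}=0$. The third step of every cycle
uses
\[
   \varphi_{3i+2}(z)=-\frac12\sum_{r=1}^k\lambda_{ir}\langle e_r,z\rangle^2,
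   \qquad
   \lambda_{ir}=\begin{cases}-a,&i<(r-1)B,\\ a,&rB\le i<rB+b,\\
   0,&\text{otherwise.}\end{cases}
\]
Thus the $r$th reading is damped before its block and amplified by $G$ after it.
For $t<t_1$ put
\[
   f_t(x)=\varphi_t(z)-\tfrac a2w^2\,\mathbf 1\{1\le t\le b\}+\tfrac a2\|v\|^2 .
\]
Run the recursion $x_{t+1}=x_t-\nabla f_t(x_t)+\xi_t$ from $x_0=0$, and let
$(\widehat w,\widehat z)$ be the value of $(w,z)$ at time $t_1$. Here and below,
$\xi_t$ also denotes the relevant components of the noise. Under each schedule,
$\widehat w$ is a centered Gaussian variable with standard deviation at least
$G$, and it is independent of $\widehat z$.

\begin{lemma}[Temperature measurement]\label{t:thermo}
If $C_1$ is large, there are phases $\{\omega_{ip}\}$, a radius $\Delta\ge G$,
points $\bar y^1,\dots,\bar y^M\in\R^k$ at pairwise distance greater than
$4\Delta$, and a set $\cJ\subset\{1,\dots,M\}$ with $|\cJ|\ge M/2$, such that
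under each schedule $j\in\cJ$,
\[
   \Prob\{\|y(\widehat z)-\bar y^j\|>\Delta/2\}\le q/4 .
\]
\end{lemma}

\head{Proof:}
First take the phases independent and uniform on $[0,2\pi)$, and use the block
schedule of $\theta=\theta^j$. Put $U_{ip}=z_{3i,p}+\omega_{ip}$ modulo $2\pi$.
Given all the noise and the phases of earlier cycles, the variables
$\{U_{ip}\}_p$ are independent and uniform. So all the $U_{ip}$ and all the noise
coordinates are mutually independent.

For a cycle in block $r$, the increment $\zeta_i=z_{3i+2}-z_{3i}$ has coordinates
\[
   \zeta_{ip}=-a\sin U_{ip}+\xi_{3i,p}
   +a\sqrt n\,e_{r,p}\cos\bigl(U_{ip}-a\sin U_{ip}+\xi_{3i,p}\bigr)+\xi_{3i+1,p}.
\]
We have $\Expect\cos\xi_{3i,p}=e^{-\theta_r}$ and $\Expect\sin\xi_{3i,p}=0$. For
uniform $U$ we also have $\Expect[\cos U\cos(a\sin U)]=0$. Consequently,
\begin{equation}
   \Expect\zeta_i=a_1\sqrt n\,e^{-\theta_r}e_r,\qquad
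   a_1=a\,\Expect[\sin U\sin(a\sin U)]>0 .
   \label{e:drift}
\end{equation}
For $i\ge kB$ the increment is pure noise. In either case,
$\zeta_{ip}-\Expect\zeta_{ip}$ is the sum of a centered Gaussian of variance at
most $8$ and a centered variable of modulus at most $1$. By the Cauchy--Schwarz
inequality, its moment generating function is at most $e^{9u^2}$ at each
$u\in\R$. The same bound holds for $\xi_{3i+2,p}$, and all these variables are
independent.

Put $\Pi_{ir}=\prod_{i\le i'<i_*}(1+\lambda_{i'r})$. Solving the linear recursion
for the reading gives
\[
   y_r(\widehat z)=\sum_{i<i_*}\Bigl(\Pi_{ir}\langle e_r,\zeta_i\rangle
   +\Pi_{i+1,r}\langle e_r,\xi_{3i+2}\rangle\Bigr).
\]
The weight $\Pi_{ir}$ equals $G$ on block $r$. It decays geometrically as $i$
decreases from that block. As $i$ increases from that block, it decays
geometrically until it reaches $1$. Therefore
$\sum_{i\le i_*}\Pi_{ir}^2\le(B+C)G^2+T\le CBG^2$. By \eqref{e:drift} and
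orthogonality, the mean of the reading is
\[
   \bar y^j_r=a_1GB\sqrt n\,e^{-\theta^j_r}.
\]

For a unit vector $e\in\R^k$, the variable
$\langle e,y(\widehat z)-\bar y^j\rangle$ is a linear combination of the
independent centered variables above. Since the $e_r$ are orthonormal, the squares
of its coefficients sum to at most $CBG^2$. A Chernoff bound, and a union bound
over a $\frac12$-net of the unit sphere with at most $5^k$ points, give
\[
   \Prob\{\|y(\widehat z)-\bar y^j\|>\Delta/2\}\le q/8,\qquad
   \Delta=C_2G\sqrt{B(k+h)},
\]
where $C_2\ge1$ depends only on $a$. On the other hand, \eqref{e:sep} gives
\[
   \|\bar y^j-\bar y^{j'}\|\ge a_1e^{-2}GB\sqrt n\,\|\theta^j-\theta^{j'}\|
   \ge\tfrac12a_1e^{-2}G\sqrt{C_1B(k+h)},
\]
which exceeds $4\Delta$ when $C_1$ is large.

Finally, condition on the phases. By Markov's inequality, for each $j$ the
conditional error probability is at most $q/4$ with probability at least
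$\frac12$. So some choice of phases works for at least half of the indices.
\qed

\smallskip
These phases are fixed from now on.

\head{Gates}
Fix a smooth non-increasing function $\chi$, equal to $1$ on $(-\infty,1]$ and to
$0$ on $[2,\infty]$. For $j\in\cJ$, let $\cI_j$ be the partition of $\R$ into $K$
intervals, called \emph{cells}, that have equal probability under the law of
$\widehat w$ for schedule $j$. For each pair $\alpha=(j,I)$ with $j\in\cJ$ and
$I\in\cI_j$, define the \emph{gate}
\[
   g_\alpha(w,z)=\chi\Bigl(\frac{\|y(z)-\bar y^j\|}{\Delta}\Bigr)
   \Bigl[1-\chi\Bigl(\frac{w-\inf I}{R}\Bigr)\Bigr]
   \Bigl[1-\chi\Bigl(\frac{\sup I-w}{R}\Bigr)\Bigr].
\]
The closed supports of the gates are pairwise disjoint.

\head{Hidden paths}
The objectives in our family differ only in the following secret data:
\begin{itemize}
\item vertices $u^\star$ and $u_{\alpha,i}$ of the cube $\{\pm m^{-1/2}\}^m$, for
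all $\alpha$ and $1\le i\le J$;
\item an index $j^\star\in\cJ$, and a set $\cB\subset\cI_{j^\star}$ of $2N$ cells.
\end{itemize}
The \emph{good} gates are those in
$\cG=\{(j^\star,I):I\in\cI_{j^\star}\setminus\cB\}$.

Put $u_{\alpha,0}=0$, $u_{\alpha,J+1}=u^\star$ and $v^\star=16Ru^\star$. For
$1\le i\le J+1$, \emph{leg} $i$ is the set of times
$t_1+(i-1)\Lambda\le t<t_1+i\Lambda$. Define $\gamma_{\alpha,t}$ by linear
interpolation between the values
$\gamma_{\alpha,t_1+i\Lambda}=16Ru_{\alpha,i}$, and keep it constant for
$t\le t_1$ and for $t\ge t_2$. Then
\begin{equation}
   \|\gamma_{\alpha,t}\|\le16R,\qquad
   \|\gamma_{\alpha,t+1}-\gamma_{\alpha,t}\|\le32R/\Lambda\le\nu .
   \label{e:speed}
\end{equation}

The passenger is carried by the well
$\Psi(v)=a(\frac12\|v\|^2-2R^2)\chi(\|v\|/R)$. This function is radially
non-decreasing, quadratic for $\|v\|\le R$, and zero for $\|v\|\ge2R$. Put
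\[
   V_t(x)=\begin{cases}
   0,&t<t_1,\\
   \sum_{\alpha}g_\alpha(w,z)\Psi(v-\gamma_{\alpha,t}),&t\text{ on legs }1,\dots,J,\\
   \sum_{\alpha\in\cG}g_\alpha(w,z)\Psi(v-\gamma_{\alpha,t}),&t\text{ on leg }J+1,\\
   \Psi(v-v^\star),&t=t_2.
   \end{cases}
\]

\subsection{The objective}

Define the confining potential
\[
   \Phi(x)=\tfrac a2(w^2+\|z\|^2)
   +\tfrac a2\|v\|^2\bigl[1-\chi(\|v\|/(20R))\bigr].
\]
Set $f_t=0$ for $t_1\le t<t_2$, set $f_{t_2}=\Phi$, and put
\[
   F_t=\Phi+\chi(\|x\|/D)(f_t-\Phi)+V_t,\qquad0\le t\le t_2 .
\]
Join these potentials by
\[
   F(\sigma,x)=F_0(x)+\sum_{t<t_2}
   \bigl[1-\chi\bigl(2(\sigma-t)+\tfrac12\bigr)\bigr]\bigl(F_{t+1}(x)-F_t(x)\bigr).
\]
Then $F(\sigma,\cdot)$ is always a convex combination of two consecutive $F_t$. It
equals $F_t$ when $|\sigma-t|\le\frac14$, and it is constant in $\sigma$ on each
side of $[0,t_2]$.

For the clock, take a smooth function $\Omega$ with minimum value $0$ such that
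$\Omega'=-1$ on $[-1,t_2+1]$, $0\le\Omega''\le a$ everywhere, and $\Omega''=a$
outside $[-2,t_2+2]$. Its minimizer $\sigma^\star$ satisfies
\begin{equation}
   3\le(1-a)/a\le\sigma^\star-t_2-2\le1/a .
   \label{e:sigmastar}
\end{equation}
The objective is
\begin{equation}
   \Gamma(s,x)=D^2\,\Omega(s/D)+F(s/D,x).
   \label{e:Gamma}
\end{equation}

The proof of the next lemma is given in the Appendix.

\begin{lemma}[Energy landscape]\label{t:land}
There is an absolute constant $C_0\ge1$ such that, with $a=\ell/(4C_0)$, the
following hold for all secret data.

\head{(i)} $\Gamma$ is $C^\infty$ and satisfies Assumption~\ref{a:obj}, with
$\Gamma^\star=-2aR^2$, $\eta=aR^2/4\ge1$ and $\mu=2a$.

\head{(ii)} The unique minimizer is $X^\star=(D\sigma^\star,0,0,v^\star)$, and
$\cS_\eta$ is the ball of radius $R/\sqrt2$ about it.

\head{(iii)} $E^\bullet=0$, and $\|X^\star\|$ and $\Gamma(0)-\Gamma^\star$ are at
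most $(dWe^h)^C$.
\end{lemma}

\subsection{Langevin at the secret schedule}

\begin{lemma}\label{t:tuned}
For all secret data, the chain \eqref{e:chain} with objective \eqref{e:Gamma} and
schedule $j^\star$ satisfies $\Prob\{X_T\notin\cS_\eta\}\le q$. Hence
$\Gamma\in\cF(\cR)$.
\end{lemma}

\head{Proof:}
Define $(\widehat w,\widehat z)$ from the noise that drives the chain, and
consider three events.
\begin{itemize}
\item[$A_1$:] $\|\xi_t\|\le\nu$ for all $t<T$. Since
$\Prob\{\|Z_t\|>\sqrt d+\sqrt{2u}\}\le e^{-u}$, this fails with probability at
most $q/(8N)$.
\item[$A_2$:] $\widehat w$ is at distance at least $TR$ from the endpoints of all
cells in $\cI_{j^\star}$. The density of $\widehat w$ is at most $1/(2G)$, so this
fails with probability at most $KTR/G\le q/(8N)$.
\item[$A_3$:] $\widehat w$ lies in a cell $I\notin\cB$, and
$\|y(\widehat z)-\bar y^{j^\star}\|\le\Delta/2$. By independence and
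Lemma~\ref{t:thermo}, this has probability at least $(1-q^2)(1-q/4)$.
\end{itemize}
By \eqref{e:hlow}, the probability that one of the three fails is at most
\[
   q^2+\frac{q(1-q^2)}4+\frac q{4N}\le q^2+\frac{q(1-q)}2+\frac{q(1-q)}2=q .
\]
We show that $X_T\in\cS_\eta$ when all three hold. Let $\alpha=(j^\star,I)$ be the
good gate given by $A_3$, and write $\sigma_t=s_t/D$.

\head{Measurement and transport.}
We claim that for $t\le t_2$,
\begin{equation}
   |\sigma_t-t|\le t\nu/D,\qquad \|(w_t,z_t)\|\le2t\nu G,\qquad
   \|v_t-\gamma_{\alpha,t}\|\le R/5 .
   \label{e:induct}
\end{equation}
We also claim that $(w_t,z_t)$ follows the recursion defining
$(\widehat w,\widehat z)$ up to time $t_1$, and moves only by the noise from $t_1$
to $t_2$.

Suppose that these claims hold up to a time $t<t_2$. Since $T\nu/D\le0.01$, the
function $F$ agrees with $F_t$ near the current point, and $\Omega'(\sigma_t)=-1$.
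Hence $s_{t+1}=s_t+D+\xi_t$, which gives the first bound at time $t+1$. Also
$\|x_t\|\le2T\nu G+17R<D$, so $F_t=f_t+V_t$ near $x_t$.

If $t<t_1$, then $V_t=0$ and the step is the one claimed. If $t\ge t_1$, then
$(w_t,z_t)$ is within $T\nu$ of $(\widehat w,\widehat z)$. We have
$T\nu<\Delta/2$ and $TR-T\nu>2R$, so $g_\alpha=1$ near $(w_t,z_t)$. Since $\alpha$
is good, $F_t=\Psi(v-\gamma_{\alpha,t})$ near $x_t$, and $(w,z)$ moves only by the
noise.

In both cases, each step so far applies a linear map to $(w,z)$ and adds a vector
of norm at most $\nu+a\sqrt n\le2\nu$. These linear maps are diagonal in one
orthonormal basis, and any product of consecutive ones has norm at most $G$. This
gives the second bound. For the third, in both cases
\[
   v_{t+1}-\gamma_{\alpha,t+1}=(1-a)(v_t-\gamma_{\alpha,t})+\xi_t
   -(\gamma_{\alpha,t+1}-\gamma_{\alpha,t}).
\]
By \eqref{e:speed}, the norm of this vector is at most $(1-a)R/5+2\nu=R/5$. This
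completes the induction.

\head{Arrival.}
For $\sigma=s/D\ge t_2-\frac14$ we have
$\Gamma=D^2\Omega(\sigma)+\Phi(x)+\Psi(v-v^\star)$. The map
$\sigma\mapsto\sigma-\Omega'(\sigma)$ is increasing. It moves points of
$[-1,t_2+2]$ to the right by at least $\frac34$, and points of $[-1,\infty)$ to
the right by at most $1$. So for $t\ge t_2$,
\[
   \min(\sigma_t,t_2+2)+0.74\le\sigma_{t+1}\le\sigma_t+1.01 .
\]
It follows that $\sigma_t\ge t_2+2$ for all $t\ge t_2+3$, and that
$\sigma_{t_2+3}\le\sigma^\star$.

Meanwhile, from time $t_2$ on, the vector $(w_t,z_t,v_t-v^\star)$ is multiplied by
$1-a$ at each step before the noise is added, and $\|v_t-v^\star\|\le R/5$
persists. By \eqref{e:sigmastar} and \eqref{e:induct}, we have
$\|X_{t_2+3}-X^\star\|\le2D/a$. From that time on,
$X_{t+1}-X^\star=(1-a)(X_t-X^\star)+\xi_t$. Using \eqref{e:times},
\[
   \|X_T-X^\star\|\le(1-a)^{T/4-3}\,\frac{2D}a+\frac\nu a
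   \le\frac{2R}5+\frac R{10}<\frac R{\sqrt2}.
\]
Thus $X_T\in\cS_\eta$ by Lemma~\ref{t:land}(ii).
\qed

\subsection{Arbitrary algorithms}

\head{Proof of Proposition~\ref{t:general}:}
Choose the secret vertices independently and uniformly. Independently of them,
choose $j^\star$ uniformly from $\cJ$, and then $\cB$ uniformly among the subsets
of $\cI_{j^\star}$ of size $2N$. By Lemmas~\ref{t:land} and~\ref{t:tuned}, every
resulting objective belongs to $\cF(\cR)$ and has the properties listed in
Theorem~\ref{t:main}. The numbers $\Gamma^\star,\eta,\mu,E^\bullet$ do not depend
on the secret data.

Count the output of an algorithm as one more query, and suppose that it makes at
most $MNJ/40$ queries in all. We show that it fails with probability greater than
$\delta$ on the random objective, and hence on some fixed one. Since $J\ge cT$ and
$T$ is large, this proves the proposition.

\head{A simulated run.}
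Say that a query is \emph{in gate} $\alpha$ if its component $(w,z)$ lies in the
closed support of $g_\alpha$. Run the algorithm against the following oracle. The
$i$th query in gate $\alpha$ is answered from \eqref{e:Gamma} after deleting all
terms of all the $V_t$, except the terms of $\alpha$ on legs
$1,\dots,\min(i,J)$. A query in no gate is answered after deleting all the $V_t$.

The first $i$ answers in gate $\alpha$ depend on the secret data only through
$u_{\alpha,1},\dots,u_{\alpha,\min(i,J)}$. No answer depends on $u^\star$,
$j^\star$ or $\cB$.

Call a query $(s,w,z,v)$ of the simulated run \emph{lucky} if one of the following
holds:
\begin{itemize}
\item[(a)] $\|v-v^\star\|\le2R$;
\item[(b)] it is the $i$th query in a gate $\alpha$, with $i\le J$, and
$\|v-\gamma_{\alpha,t}\|\le2R$ for some integer $t$ that satisfies $|t-s/D|<1$
and lies on a leg numbered above $i$.
\end{itemize}

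\head{Lucky queries are rare.}
Two vertices of the cube in a common ball of radius $\frac14$ have inner product
at least $\frac78$. By Hoeffding's inequality, a uniform vertex therefore lies in
a given ball of radius $\frac14$ with probability at most $e^{-m/4}$.

Condition on the internal randomness of the algorithm and on the vertices
revealed by earlier answers, in the sense just described. The next query is then
determined, and the remaining vertices are independent and uniform. Event (a)
places $u^\star$ in a ball of radius $\frac18$. In (b) there are at most two
values of $t$. For each of them, $\gamma_{\alpha,t}/(16R)$ is a convex combination
of two unrevealed vertices, one of which has weight at least $\frac12$. Given the
other vertex, (b) places this one in a ball of radius $\frac14$.

So each query is lucky with conditional probability at most $3e^{-m/4}$. By
\eqref{e:size}, the probability that some query is lucky is at most
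$3MWe^{-d/16}\le\frac12$.

\head{Few paths are followed to the end.}
Let $\cD$ be the set of gates that receive more than $J$ queries in the simulated
run. Suppose that no query is lucky and that $\cD\cap\cG=\emptyset$. Then every
deleted term vanishes in a neighborhood of the query for which it was deleted.
For the first $J$ queries in a gate, and for queries in no gate, this is because
the query is not lucky and the gates have disjoint supports. For later queries we
also use that the gate is not good, so that it has no term on leg $J+1$.

The simulated run then coincides with the true run. Its output has
$\|v-v^\star\|>2R$, and so lies outside $\cS_\eta$.

It remains to bound the probability that $\cD\cap\cG=\emptyset$. Condition on the
internal randomness and on all the vertices. This determines $\cD$ and the lucky
queries, and it leaves the law of $(j^\star,\cB)$ unchanged. Let $n_j$ be the
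number of gates in $\cD$ with first index $j$. Then
$\sum_jn_j\le MN/40\le|\cJ|N/20$, so $n_j\le N/10$ for at least half of the
indices $j\in\cJ$. If $j^\star$ equals such an index $j$, the probability that all
$n_j$ corresponding cells belong to $\cB$ is
\[
   \prod_{0\le i<n_j}\frac{2N-i}{K-i}\ge\Bigl(\frac N{K-N}\Bigr)^{n_j}
   \ge e^{-5hn_j}\ge e^{-L/2}.
\]
Here we used \eqref{e:hlow} in the bound
$(K-N)/N\le2e^{2h}-1+h\le e^{4h}+h\le e^{5h}$.

Altogether the algorithm fails with probability at least
$\frac12\cdot\frac12\cdot\sqrt\delta$. This exceeds $\delta$, because
$\delta<1/16$.
\qed

\smallskip
The proof uses only that two objectives which agree near a query give the same
answer. The lower bounds therefore also hold when a query returns derivatives of
all orders.

\section{Conclusions}

In the range \eqref{e:regime}, and in the worst case over the objectives that the
tuned method solves, two simple design choices of \cite{KM} are optimal up to
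constants among all algorithms. Confidence is best obtained by independent
restart, and an unknown temperature is best handled by a fixed menu. The menu
multiplies the work by $\sqrt{dW/(N+L)}$, and knowledge of the energy barrier and
the attraction margin does not reduce this factor.

At equal tuned work, the factor decreases as the work is spread over more runs.
This agrees in direction with the two-dimensional Rastrigin experiment in
\cite{KM}, where raising $N$ from $24$ to $300$ widened the range of usable
temperatures. Our hard objectives are engineered, however, and we make no claim
about any particular test function.

The results concern the Euler scheme, with constants that depend on $\ell$. They
do not cover the limit of vanishing stepsize, or the limit $\delta\downarrow0$ for
a fixed objective, which leaves the range \eqref{e:regime}. It would be useful to
identify structural conditions on the landscape under which a much shorter menu
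suffices.

\begin{thebibliography}{99}
\small

\bibitem{Ald} D.~Aldous. Minimization algorithms and random walk on the $d$-cube.
\emph{Ann. Probab.}, 11:403--413, 1983.

\bibitem{AK} A.~Attia and T.~Koren. How free is parameter-free stochastic
optimization? In \emph{ICML}, 2024.

\bibitem{BDS} A.~Blum, C.~Dan, and S.~Seddighin. Learning complexity of simulated
annealing. In \emph{AISTATS}, 2021. arXiv:2003.02981.

\bibitem{BM} S.~Bubeck and D.~Mikulincer. How to trap a gradient flow. In
\emph{COLT}, 2020.

\bibitem{CDHS} Y.~Carmon, J.~C. Duchi, O.~Hinder, and A.~Sidford. Lower bounds for
finding stationary points~I. \emph{Math. Program.}, 184:71--120, 2020.

\bibitem{CH} Y.~Carmon and O.~Hinder. The price of adaptivity in stochastic convex
optimization. In \emph{COLT}, 2024.

\bibitem{DT} J.~Dong and X.~T. Tong. Replica exchange for non-convex optimization.
\emph{J. Mach. Learn. Res.}, 22, 2021.

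\bibitem{GXZ} X.~Gao, Z.~Q. Xu, and X.~Y. Zhou. State-dependent temperature control
for Langevin diffusions. \emph{SIAM J. Control Optim.}, 60, 2022.
arXiv:2011.07456.

\bibitem{JL} K.~M. Jansons and G.~D. Lythe. Stochastic Stokes drift.
\emph{Phys. Rev. Lett.}, 81:3136--3139, 1998.

\bibitem{KJ} A.~Khaled and C.~Jin. Tuning-free stochastic optimization. In
\emph{ICML}, 2024. arXiv:2402.07793.

\bibitem{KM} I.~Kontoyiannis and S.~Meyn. Fast PAC global optimization via restarted
Langevin: Exploration, exploitation, and degenerate cooling. arXiv:2609.06196,
2026.

\bibitem{LSZ} M.~Luby, A.~Sinclair, and D.~Zuckerman. Optimal speedup of Las Vegas
algorithms. \emph{Inform. Process. Lett.}, 47:173--180, 1993.

\bibitem{Ris} J.~Rissanen. Universal coding, information, prediction, and
estimation. \emph{IEEE Trans. Inform. Theory}, 30:629--636, 1984.

\bibitem{ST} E.~O. Stejskal and J.~E. Tanner. Spin diffusion measurements: Spin
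echoes in the presence of a time-dependent field gradient.
\emph{J. Chem. Phys.}, 42:288--292, 1965.

\bibitem{Tsy} A.~B. Tsybakov. \emph{Introduction to Nonparametric Estimation}.
Springer, 2009.

\bibitem{vdVW} A.~W. van der Vaart and J.~A. Wellner. \emph{Weak Convergence and
Empirical Processes}. Springer, 1996.

\bibitem{Vav} S.~A. Vavasis. Black-box complexity of local minimization.
\emph{SIAM J. Optim.}, 3:60--80, 1993.

\bibitem{Zha} S.~Zhang. Tight bounds for randomized and quantum local search.
\emph{SIAM J. Comput.}, 39:948--977, 2009.

\end{thebibliography}

\appendix

\section{Energy landscape of the hard objectives}

\head{Proof of Lemma~\ref{t:land}:}
In this proof, $O(\cdot)$ hides only absolute constants.

\head{Derivative bounds.}
In every dimension, the function $x\mapsto\chi(\|x\|/r)$ is smooth, with gradient
$O(1/r)$ and Hessian $O(1/r^2)$ in operator norm. It follows that
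$\|\nabla^2\Phi\|=O(a)$, and that $\Psi$, $\nabla\Psi$ and $\nabla^2\Psi$ are
$O(aR^2)$, $O(aR)$ and $O(a)$ respectively.

The map $y$ is linear with norm one, and $\Delta\ge R$. So each gate has gradient
$O(1/R)$ and Hessian $O(1/R^2)$. The gates have disjoint supports, and therefore
$V_t$ obeys the same three bounds as $\Psi$.

The function $f_t-\Phi$ has Hessian $O(a)$. At the origin, its absolute value is
at most $an\le aD^2$, and its gradient has norm at most $a\sqrt n\le aD$. So on the
ball $\|x\|\le2D$ its value is $O(aD^2)$ and its gradient is $O(aD)$. Combining
these bounds gives, on the whole space,
\[
   |F_t-\Phi|=O(aD^2),\qquad\|\nabla(F_t-\Phi)\|=O(aD),\qquad
   \|\nabla^2F_t\|=O(a).
\]
Derivatives of $F$ in $\sigma$ involve just one difference $F_{t+1}-F_t$ at a
time, and each derivative in $s$ contributes a factor $1/D$. Hence, for an
absolute constant $C_0\ge1$,
\begin{equation}
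   \|\nabla^2\Gamma\|\le C_0a,\qquad|F-\Phi|\le C_0aD^2,\qquad
   |\partial_\sigma F|\le C_0aD^2 .
   \label{e:C0}
\end{equation}
Now fix $a=\ell/(4C_0)$. Then the Hessian bound in Assumption~\ref{a:obj} holds,
and $C_0a\le\frac14$. The difference between $\Gamma$ and
$D^2\Omega(s/D)+\frac a2\|x\|^2$ is bounded and has bounded gradient. This gives
the growth conditions.

\head{The sublevel set.}
Put $\sigma=s/D$. If $\sigma\le t_2+2$, then \eqref{e:sigmastar} gives
$\Omega(\sigma)\ge(1-a)^2/(2a)\ge1$. By \eqref{e:C0} and $\Phi\ge0$, we then have
$\Gamma>0$. If $\sigma\ge t_2+2$, then
\[
   \Gamma(X)=\tfrac a2(s-D\sigma^\star)^2+\Phi(x)+\Psi(v-v^\star).
\]
This is at least $-\frac32aR^2$ when $\|v-v^\star\|\ge R$. Otherwise
$\|v\|\le17R$, and it equals $-2aR^2+\frac a2\|X-X^\star\|^2$. The ball of radius
$R$ about $X^\star$ lies in the region $\sigma\ge t_2+2$. This proves (ii). On
$\cS_\eta$ we have $\|\nabla\Gamma\|^2=2a(\Gamma-\Gamma^\star)$, and
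$\eta=25\nu^2/a\ge1$, which completes the proof of (i).

\head{The energy barrier.}
We have $\partial_s\Gamma=D\,\Omega'(\sigma)+D^{-1}\partial_\sigma F$. For
$\sigma\in[0,t_2]$ this is at most $-\frac34D$. For other $\sigma$ it has the sign
of $\Omega'(\sigma)$.

Starting from any point, move $s$ to $D\sigma^\star$, and then move $(w,z)$
straight to $0$. If $\|v\|>20R$, move $v$ radially until $\|v\|=20R$; the well
$\Psi(v-v^\star)$ vanishes along the way. Finally move $v$ straight to $v^\star$.
The objective does not increase along this path. Therefore
$H(X,X')=\max(\Gamma(X),\Gamma(X'))$ for all $X,X'$, which gives $E^\bullet=0$.

\head{Scale.}
We have $\|X^\star\|\le CTD$ and $\Gamma(0)-\Gamma^\star\le CTD^2$. By the choice
of parameters, $\log D\le C(h+\log(dW))$. This completes the proof of (iii).
\qed

\end{document}
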